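# On the Minimax Rate of Data-Driven Predictive Control for Well-Conditioned Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many experiments are needed to control a Gaussian linear time-invariant system over a horizon $T$ when its order is unrestricted. The data are $N$ experiments of length $T$, started at rest and driven by white inputs. The numbers of inputs and outputs are fixed, and the system is well conditioned: its gain, the covariance of its output noise and the inverse of that covariance obey a known bound. For output-feedback regulation with unit quadratic weights, we prove that the minimax expected suboptimality gap per time step is of order
$$\min\{N^{-2/3},\,T/N\}$$
for all $N\ge1$ and $T\ge2$. Hence $O(\epsilon^{-3/2})$ experiments give a gap $\epsilon$ at every horizon and every order, and this exponent cannot be improved. The rate is attained by an explicit design, which exploits a monotonicity property of the output covariance. Its gap improves to $O(\log^4N/N)$ when the process noise has bounded rank, and a nonzero set point adds $O(\log^6T/N)$. In contrast, already with one input and one output, unbiased linear designs have a worst-case gap of order at least $T/N$, and certainty-equivalent designs of order at most $T/4$ have a worst-case gap bounded away from zero.

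## I. Introduction

Direct data-driven control is attractive because it asks for no model order. Krishnan and Pasqualetti [1] argued that this freedom is paid for in data. Their error bound for the direct approach grows quadratically with the control horizon, whereas their indirect approach, which fits a low-order model, is insensitive to the horizon but biased. They compared two particular designs and called for an analysis that does not depend on the technique. The basic question for such an analysis is whether a design that works for all orders must use more experiments as the horizon grows. We answer it for feedback regulation of well-conditioned systems.

We use the model of [1],
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and the $w_t$ are i.i.d. $\mathcal N(0,\Omega_{\rm w})$. The matrices $A,B,C,\Omega_{\rm w}$ and the order $n$ are unknown. For a horizon $T\ge2$, write $\mathbf u=(u_0,\dots,u_{T-1})$ and $\mathbf y=(y_1,\dots,y_T)$. The cost is
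$$J(\mathbf u)=\mathbb E\sum_{t=0}^{T-1}\Big(u_t^\top Q_tu_t+(y_{t+1}-y_{\rm ref})^\top R_t(y_{t+1}-y_{\rm ref})\Big). \tag{2}$$
In [1] the input sequence is chosen in advance. We allow feedback, as a predictive controller does: a *policy* chooses $u_t$ as any, possibly randomized, function of $y_1,\dots,y_t$. Let $J^*$ be the least cost of a policy for the true system. The suboptimality gap per time step is
$${\rm Gap}(\mathbf u)=\big(J(\mathbf u)-J^*\big)/T.$$

The dataset consists of $N$ independent experiments on (1),
$$U=[\mathbf u^{(1)}\ \cdots\ \mathbf u^{(N)}],\qquad Y=[\mathbf y^{(1)}\ \cdots\ \mathbf y^{(N)}],$$
with i.i.d. $\mathcal N(0,I_m)$ inputs. A *design* is any map from the dataset and the cost to a policy. This includes direct, indirect, regularized and adaptive methods.

**Contributions.** Our results concern the systems whose gain and noise covariance satisfy the bounds (4) below. The constants depend only on that bound and on $m$ and $p$.

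1. For $y_{\rm ref}=0$ and weights obeying the same bound, we construct a design whose expected gap is $O(\min\{N^{-2/3},T/N\})$. The number of length-$T$ experiments needed for a given gap is therefore bounded independently of $n$ and $T$. The same design adapts to the rank of the process noise. A nonzero set point adds a term that is polylogarithmic in $T$.
2. For unit weights, we show that no design has a better worst-case rate. In particular, the parametric rate $1/N$ cannot hold uniformly in the order and the horizon.
3. We give technique-independent versions of the two drawbacks observed in [1]. In the worst case, unbiased linear designs need a number of experiments proportional to $T$, and certainty-equivalent designs need a model order proportional to $T$.

**Related work.** Direct predictive control and its relation to identification are studied in [1]–[3]. For linear quadratic control, certainty equivalence has a gap that is quadratic in the parameter error [4], and it is instance optimal under state feedback [5]. An end-to-end output-feedback bound for stable plants is given in [6], and it depends on the decay rate of the impulse response. Bounds free of the ambient state dimension are obtained for state feedback in [7].

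The closest lower bounds are those of Lee et al. [8] and He et al. [9]. The first is an asymptotically tight local minimax bound of order $1/N$ for a fixed parametric family with a stationary Kalman filter. The second is a bound of Cramér–Rao type for finite-horizon state feedback. We are not aware of an earlier minimax rate for output-feedback control that is uniform in both the order and the horizon. For tabular reinforcement learning, the dependence of the number of episodes on the horizon was raised in [10] and settled in [11].

Several of our tools adapt known ideas. The covariance structure that we use is a displacement structure in the sense of [12]; estimation of exactly Toeplitz covariances is treated in [13]. The exponent $2/3$ is that of isotonic regression [14]. Our estimator is a matrix version of wavelet shrinkage [15], with eigenvalue thresholding as in [16]. Our gain cutoff adapts the truncation by outer functions used in Hardy space interpolation [17]; see [18] for triangular matrices. Exponential weighting comes from input-output stability theory [19]. As in [8], the main lower bound uses the van Trees method [20].

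## II. Data-driven control design

We first describe the model-based solution and the structure of the noise. We then give the design and the matching lower bound.

Let $S$ be the block down-shift matrix, and let $\mathcal O$ be the matrix with block rows $C,CA,\dots,CA^{T-1}$. Then
$$\mathbf y=\mathcal G\mathbf u+\mathbf v,\qquad \mathbf v=\sum_{k=0}^{T-1}S^k\mathcal Ow_k\sim\mathcal N(0,\Sigma), \tag{3}$$
where $\mathcal G$ is block lower triangular and has $CA^jB$ on its $j$th block subdiagonal. Fix $\gamma\ge2$. We denote by $\mathcal C_\gamma$ the class of systems (1), of any order, for which
$$\|\mathcal G\|\le\gamma,\qquad \gamma^{-2}I\preceq\Sigma\preceq\gamma^2I. \tag{4}$$
For example, if $A$ is Schur stable, $\Omega_{\rm w}\succ0$ and $C$ has full row rank, then (4) holds with one $\gamma$ for all $T$. We assume throughout that
$$\gamma^{-2}I\preceq Q_t\preceq\gamma^2I,\qquad 0\preceq R_t\preceq\gamma^2I.$$
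We write $\mathcal Q={\rm diag}(Q_t)$, $\mathcal R={\rm diag}(R_t)$ and $\mathbf y_{\rm ref}=(y_{\rm ref},\dots,y_{\rm ref})$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma,m,p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $d=m+p$. For a matrix $X$ with at most $dT$ rows and columns, and singular values $s_1(X)\ge s_2(X)\ge\cdots$, set
$$\|X\|_a=\Big(\frac1{dT}\sum_js_j(X)^a\Big)^{1/a},\qquad [X]_a=\big(\mathbb E\|X\|_a^a\big)^{1/a}.$$
These normalized Schatten norms are nondecreasing in $a$ and satisfy Hölder's inequality. With $\ell=2+\log(dT)$, we have $\|X\|_a\le\|X\|\le e\|X\|_\ell$. A strictly block lower triangular matrix is called *strictly causal*, and $\mathsf P(X)$ is the strictly causal part of $X$.

Given any pair $(\mathcal G,\Sigma)$ that satisfies (4), with $\mathcal G$ not necessarily triangular, put $W=\mathcal Q+\mathcal G^\top\mathcal R\mathcal G$ and $\mathcal B=\mathcal G^\top\mathcal R$. Factor $W=\Lambda^\top\Lambda$ and $\Sigma=HH^\top$ with $\Lambda$ and $H$ lower triangular, and define
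$$\bar{\mathbf u}=W^{-1}\mathcal B\,\mathbf y_{\rm ref},\qquad K=-\Lambda^{-1}\,\mathsf P(\Lambda^{-\top}\mathcal BH)\,H^{-1}. \tag{5}$$

**Lemma 2.1 (Model-based policy).** *The matrix $K$ is the unique strictly causal solution of*
$$\mathsf P\big((WK+\mathcal B)\Sigma\big)=0, \tag{6}$$
*and $\|K\|_a\lesssim a$ for all $a\ge2$. Let $(\bar{\mathbf u}^*,K^*)$ be given by (5) for the true system. Then $\mathbf u^*=\bar{\mathbf u}^*+K^*\mathbf v$ is optimal, and every policy satisfies*
$$T\,{\rm Gap}(\mathbf u)=\mathbb E\,(\mathbf u-\mathbf u^*)^\top W(\mathbf u-\mathbf u^*). \tag{7}$$

Feedback thus requires knowledge of $\Sigma$ as well as $\mathcal G$. Time invariance makes $\mathcal G$ Toeplitz, but it constrains $\Sigma$ only through an inequality. Write $\mathcal S(X)=SXS^\top$.

**Lemma 2.2 (Noise covariances of systems started at rest).** *Every system (1) satisfies $\Sigma-\mathcal S(\Sigma)=\mathcal O\Omega_{\rm w}\mathcal O^\top\succeq0$. Conversely, let $m=p=1$ and let $\Sigma$ be any symmetric matrix with $\Sigma\succeq\mathcal S(\Sigma)$. Then a stable, controllable and observable system of order $T+1$ has $\mathcal G=I$, noise covariance $\Sigma$, and ${\rm rank}\,\Omega_{\rm w}={\rm rank}(\Sigma-\mathcal S(\Sigma))$.*

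Both lemmas are proved in Appendix B. When the order is unrestricted, $\Sigma$ has of the order of $T^2$ free parameters. However, $\Sigma\succeq\mathcal S(\Sigma)\succeq\mathcal S^2(\Sigma)\succeq\cdots$, and this monotonicity is enough to remove the dependence on the horizon.

### A. A horizon-free design

The design has three steps. It uses two sufficiently large constants $c_1,c_2$ that depend only on $\gamma,m,p$.

*Step 1: the plant.* Let $\widehat{\mathcal G}$ be the block lower triangular Toeplitz matrix whose $j$th subdiagonal block is the average of the $T-j$ blocks on the $j$th subdiagonal of $YU^\top/N$, for $0\le j<T$. Obtain $\widetilde{\mathcal G}$ from $\widehat{\mathcal G}$ by clipping the singular values at $\gamma$.

*Step 2: the noise.* The experimental outputs have covariance $\Gamma=\mathcal G\mathcal G^\top+\Sigma$ and sample covariance $\Gamma^N=YY^\top/N$. The map
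$$\mathcal U_\tau=\frac1\tau\sum_{k=0}^{\tau-1}\mathcal S^k$$
averages a covariance over $\tau$ delayed copies of the data. Let $\tau_*$ be the least power of two with $\tau_*\ge T$. For $\tau=1,2,4,\dots,\tau_*/2$, set
$$r=T/\tau,\qquad \lambda_\tau=c_1\big(\sqrt{r/N}+r/N\big).$$
With $(\cdot)_+$ the positive part of a symmetric matrix, define
$$\widehat\Gamma=\mathcal U_{\tau_*}^2\Gamma^N+\sum_\tau\Big((\mathcal U_\tau^2-\mathcal U_{2\tau}^2)\Gamma^N-\lambda_\tau I\Big)_+ . \tag{8}$$
Obtain $\widetilde\Sigma$ from $\widehat\Gamma-\widetilde{\mathcal G}\widetilde{\mathcal G}^\top$ by clipping the eigenvalues to $[\gamma^{-2},\gamma^2]$.

*Step 3: the policy.* Compute $(\widetilde{\mathbf u},\widetilde K)$ from $(\widetilde{\mathcal G},\widetilde\Sigma)$ by (5). Cut off the gain by setting
$$\widehat K=\widetilde K\Upsilon^{-1},\qquad \Upsilon^\top\Upsilon=I+N^{-2}(\widetilde K^\top\widetilde K)^4, \tag{9}$$
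where $\Upsilon$ is lower triangular with positive diagonal. Let $\widehat{\mathbf u}=\widetilde{\mathbf u}$ if $N\ge c_2\ell^6$, and $\widehat{\mathbf u}=0$ otherwise. The policy is
$$\mathbf u=\widehat{\mathbf u}+\widehat K(\mathbf y-\widehat{\mathcal G}\mathbf u). \tag{10}$$
It can be implemented because $\widehat K$ is strictly causal. If $N<c_2$, the design returns $\mathbf u=0$ instead.

**Theorem 2.3 (Horizon-free suboptimality gap).** *For all $N\ge1$, $T\ge2$ and every system in $\mathcal C_\gamma$, with $n_{\rm w}={\rm rank}\,\Omega_{\rm w}$, this design satisfies*
$$\mathbb E\,{\rm Gap}\lesssim\min\Big\{N^{-2/3},\ \frac TN,\ \frac{n_{\rm w}\log^4(2N)}N\Big\}+|y_{\rm ref}|^2\,\frac{\log^6(2T)}N .$$

The proof is in Appendix E. The design uses neither $n$ nor $n_{\rm w}$. Systems in innovation form have $n_{\rm w}=p$ whatever their order, so those in $\mathcal C_\gamma$ are regulated at the rate $\log^4(2N)/N$.

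Two estimates carry the proof. The first concerns the noise. It is stated in a norm slightly stronger than the Frobenius norm, because Lemma 2.1 gives a horizon-free bound on $K^*$ only in Schatten norms.

**Lemma 2.4 (Monotone covariance estimation).** *Consider a system in $\mathcal C_\gamma$, and let $1/q=1/2-1/b$. Then*
$$[\widehat\Gamma-\Gamma]_q^2\lesssim\begin{cases}\min\{N^{-2/3},T/N\},& b=10,\\ n_{\rm w}\log^2(2N)/N,& b=10+\log N.\end{cases}$$

The second concerns the plant error $\Delta=\widehat{\mathcal G}-\mathcal G$, which circulates in the feedback loop. The first block column of $\Delta$ alone has mean square norm of order $\log T/N$, so a small-gain argument would need $N$ to grow with $T$. Causality allows us to avoid this.

**Lemma 2.5 (Horizon-free loop bound).** *There is $c_0>0$, depending only on $\gamma,m,p$, such that the following holds on $\mathcal C_\gamma$. Let $a\ge2$, and let $K$ be strictly causal, possibly data dependent, with $\|K\|\le c_0\sqrt N/a^2$. Then*
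$$\big[\Delta(I+K\Delta)^{-1}\big]_a\lesssim a^2/\sqrt N .$$

These lemmas are proved in Appendices C and D.

### B. A lower bound for all designs

**Theorem 2.6 (Fundamental limit).** *Let $Q_t=I$ and $R_t=I$, with any $y_{\rm ref}$. There is a universal $c>0$ such that, for all $N\ge1$ and $T\ge2$, every design satisfies*
$$\sup_{\mathcal C_\gamma}\ \mathbb E\,{\rm Gap}\ge c\min\{N^{-2/3},\,T/N\}.$$

The proof is in Appendix F. The bound holds even if $\mathcal G$ is known, and it covers policies that keep learning while they run. Together with Theorem 2.3, it gives our main result.

**Corollary 2.7 (Minimax rate).** *For $Q_t=I$, $R_t=I$ and $y_{\rm ref}=0$,*
$$\inf_{\rm designs}\ \sup_{\mathcal C_\gamma}\ \mathbb E\,{\rm Gap}\asymp\min\{N^{-2/3},\,T/N\}\qquad(N\ge1,\ T\ge2).$$

## III. A comparison of direct, indirect and minimax designs

The direct approach of [1] is characterized by an unbiased implicit model, and the indirect approach by a low-order one. Each property has a cost that does not depend on the technique. We say that a linear policy has *order $L$* if
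$$\xi_0=0,\qquad \xi_{t+1}=F_t\xi_t+F_t'y_{t+1},\qquad u_t=F_t''\xi_t,\qquad \xi_t\in\mathbb R^L.$$
For $y_{\rm ref}=0$, the certainty-equivalent policy of any model (1) of order $L$ has this form, with $\xi_t$ the state of its Kalman filter.

**Proposition 3.1 (Unbiased and low-order designs).** *Let $m=p=1$, $Q_t=R_t=1$ and $y_{\rm ref}=0$.*

*(i) Suppose a design returns a linear policy whose closed-loop map from $\mathbf v$ to $\mathbf u$ is an unbiased estimate of $K^*$ for every system in $\mathcal C_\gamma$ with $\mathcal G=I$. Then $\mathbb E\,{\rm Gap}\ge(T-1)/(4N)$ for one of these systems.*

*(ii) There is a system in $\mathcal C_\gamma$ with $n_{\rm w}=1$ for which every linear policy of order $L$ has ${\rm Gap}\ge(\lfloor T/2\rfloor-L)/(32T)$.*

The proof is in Appendix G. For regulation on $\mathcal C_\gamma$, there are thus two regimes, separated at $N\asymp T^3$.

For $N\ge T^3$, the monotonicity of the noise covariance does not improve the worst-case rate. The rate $T/N$ is attained even if $\widehat\Gamma$ is replaced by the raw sample covariance $\Gamma^N$. This follows by using (12) below, with $\tau=1$, in place of Lemma 2.4.

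For $N\ll T^3$, unbiased linear designs lose a factor of order at least $T/N^{1/3}$. Bias is therefore useful for small datasets, as [1] suggested. Reducing the model order is not a safe way to introduce it. On the system of Proposition 3.1(ii), a model of order at most $T/4$ leaves a constant gap for every $N$, while our design has gap $O(\log^4(2N)/N)$. The estimator (8) keeps the full order and instead shrinks the variation of the covariance over time.

These are worst-case statements, and the hard systems have order proportional to $T$. On a system of known low order, an indirect design may do much better.

## IV. Concluding remarks

For regulation of well-conditioned Gaussian systems started at rest, the number of experiments needed to reach a small gap $\epsilon$ is of order $\min\{\epsilon^{-3/2},T/\epsilon\}$. Dispensing with a model order therefore does not force this number to grow without bound with the horizon. It does change the exponent of $\epsilon$, because process noise of high rank can keep the optimal predictor changing throughout the horizon.

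We have not determined how the constants depend on $\gamma$, $m$ and $p$. We have also not shown that the logarithms in the low-rank and set-point terms of Theorem 2.3 are necessary. Finally, an unstable system satisfies (4) only with a $\gamma$ that grows with $T$, so our horizon-free bound does not cover it.

## Appendix

### A. Standard facts

Here $c$ is a universal constant, $a\ge2$, and $|X|=(X^*X)^{1/2}$ for a matrix $X$.

**(F1)** Macaev's theorem [21, Ch. III]: $\|\mathsf P(X)\|_a\le c\,a\|X\|_a$. The block form follows from the scalar one by padding the blocks to squares and first subtracting the block diagonal.

**(F2)** Clipping the singular values of $X$ at $\gamma$ gives a nearest point to $X$ in $\{\|\cdot\|\le\gamma\}$, in every Schatten norm and in the spectral norm. The same holds for clipping the eigenvalues of a symmetric matrix to an interval. This follows from the inequalities of Mirsky and Lidskii [22, Chs. III–IV]. Hence clipping at most doubles the distance to any point of the target set.

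**(F3)** Take $N$ i.i.d. centered Gaussian vectors in $\mathbb R^s$ whose covariance has norm at most one, and let $X$ be their sample covariance minus its mean. For every fixed matrix $Z$,
$$(\mathbb E\|X\|^a)^{1/a}\le c\Big(\sqrt{\tfrac{s+a}N}+\tfrac{s+a}N\Big),\qquad (\mathbb E|{\rm tr}\,ZX|^a)^{1/a}\le c\Big(\|Z\|_F\sqrt{\tfrac aN}+\|Z\|\tfrac aN\Big).$$
These are the moment forms of [23, Thms. 4.6.1 and 6.2.1]. They extend to cross-covariances and to complex vectors by stacking.

**(F4)** Let $F(\omega)=\sum_jF_je^{\mathrm ij\omega}$ be a matrix trigonometric polynomial, and let $X=(F_{s-t})_{0\le s,t<\tau}$. Then
$${\rm tr}|X|^a\le\tau\int_0^{2\pi}{\rm tr}|F(\omega)|^a\,\frac{d\omega}{2\pi}.$$
Indeed, for large $k$, the block circulant matrix of block size $k\tau$ with symbol $F$ has $k$ diagonal blocks equal to $X$. Deleting the other blocks does not increase a Schatten norm. So $k\,{\rm tr}|X|^a$ is at most the sum of ${\rm tr}|F|^a$ over $k\tau$ equispaced frequencies, and we let $k\to\infty$.

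### B. Proof of Lemmas 2.1 and 2.2

For strictly causal $K$, we have
$$(WK+\mathcal B)\Sigma=\Lambda^\top(\Lambda KH+\Lambda^{-\top}\mathcal BH)H^\top.$$
This matrix is block upper triangular exactly when the middle factor is, that is, when $K$ is given by (5). The matrices $\Lambda^{\pm1}$, $H^{\pm1}$ and $\mathcal B$ have bounded norm, so (F1) gives $\|K\|_a\lesssim a$.

The input $\mathbf u^*$ comes from a policy because $\mathbf v=\mathbf y-\mathcal G\mathbf u$. For any policy with $\mathbb E|\mathbf u|^2<\infty$, expanding (2) around $\mathbf u^*$ gives the right side of (7) plus
$$2\,\mathbb E\langle\mathbf u-\mathbf u^*,(WK^*+\mathcal B)\mathbf v\rangle.$$
Block $t$ of $\mathbf u-\mathbf u^*$ depends only on $v_1,\dots,v_{t-1}$ and on independent randomness. By (6), block $t$ of the centered Gaussian vector $(WK^*+\mathcal B)\mathbf v$ is independent of these. So the cross term vanishes. If $\mathbb E|\mathbf u|^2=\infty$, both sides of (7) are infinite. This proves Lemma 2.1.

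By (3), $\Sigma=\sum_{k\ge0}\mathcal S^k(\mathcal O\Omega_{\rm w}\mathcal O^\top)$, which gives the first claim of Lemma 2.2. For the converse, let $A$ be the up-shift on $\mathbb R^{T+1}$, and take
$$C=e_1^\top,\qquad B=e_1+e_{T+1},\qquad \Omega_{\rm w}={\rm diag}(\Sigma-\mathcal S(\Sigma),0).$$
This system is stable, controllable and observable, with $\mathcal O=[I\ \ 0]$ and $\mathcal G=I$. The sum for its noise covariance telescopes to $\Sigma$. ∎

### C. Proof of Lemma 2.4

*Step 1: the signal at each scale.* As in Lemma 2.2,
$$M:=\Gamma-\mathcal S(\Gamma)=\mathcal O(BB^\top+\Omega_{\rm w})\mathcal O^\top\succeq0.$$
The trace of $M$ equals that of the last diagonal block of $\Gamma$, so ${\rm tr}\,M\le2p\gamma^2$. Also ${\rm rank}\,M\le m+n_{\rm w}\lesssim n_{\rm w}$.

Put $\Gamma_\tau=(\mathcal U_\tau^2-\mathcal U_{2\tau}^2)\Gamma$, so that $\Gamma=\mathcal U_{\tau_*}^2\Gamma+\sum_\tau\Gamma_\tau$. The identities $\mathcal U_{2\tau}=\frac12(I+\mathcal S^\tau)\mathcal U_\tau$ and $I-\mathcal S^\tau=\tau\,\mathcal U_\tau(I-\mathcal S)$ give
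$$\Gamma_\tau=\tau\cdot\tfrac14(3I+\mathcal S^\tau)\,\mathcal U_\tau^3M.$$
This is $\tau$ times a convex combination of the matrices $\mathcal S^k(M)$ with $k<4\tau$. Also $\Gamma_\tau\preceq\mathcal U_\tau^2\Gamma\preceq2\gamma^2I$. With $r=T/\tau$, we therefore have
$$0\preceq\Gamma_\tau\preceq2\gamma^2I,\qquad {\rm tr}\,\Gamma_\tau\lesssim T/r,\qquad {\rm rank}\,\Gamma_\tau\lesssim n_{\rm w}T/r. \tag{11}$$

*Step 2: the noise at each scale.* We claim that, for $1\le\tau\le2T$ and $a\ge2$,
$$\big[\mathcal U_\tau^2(\Gamma^N-\Gamma)\big]_a\lesssim\sqrt{\frac{r+a}N}+\frac{r+a}N. \tag{12}$$
By the triangle inequality, it suffices to treat the $T\times T$ submatrix $X$ of $\Gamma^N-\Gamma$ for one pair of output channels. Index it from $0$ and extend it by zero to $\mathbb Z^2$. The $(j,j')$ entry of $\mathcal U_\tau^2X$ is $\sum_k\kappa_kX_{j-k,j'-k}$, where
$$\kappa_k=\tau^{-2}(\tau-|k-\tau+1|)_+=\frac1\tau\int e^{\mathrm i(k-\tau+1)\theta}\,\nu(d\theta)$$
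and $\nu$ is the probability measure given by the Fejér kernel. Let $\bar r=\lceil r\rceil$. The same formula defines a matrix of size $\bar r\tau\le3T$ that has $\mathcal U_\tau^2X$ as a corner, and we bound this larger matrix.

Write its indices as $\alpha\tau+s$ and $\beta\tau+t$, with $0\le\alpha,\beta<\bar r$ and $0\le s,t<\tau$. Define
$$(V_\omega z)_\alpha=\tau^{-1/2}\sum_{j=-2\tau}^{\tau-1}e^{\mathrm ij\omega}z_{\alpha\tau+j},\qquad F^\theta(\omega)=V_{\omega-\theta}XV_\omega^*.$$
Each window has length $3\tau$ and each index lies in at most three windows, so $\|V_\omega\|\le3$. When $\kappa_k\ne0$, both $s-k$ and $t-k$ lie in $[-2\tau,\tau)$. Hence
$$\sum_k\kappa_kX_{\alpha\tau+s-k,\,\beta\tau+t-k}=\int e^{\mathrm i(s-\tau+1)\theta}\,(F^\theta_{s-t})_{\alpha\beta}\ \nu(d\theta),$$
where $F^\theta_j$ is the $j$th Fourier coefficient of $F^\theta$.

After reordering, the matrix is thus an average of block Toeplitz matrices multiplied by diagonal unitaries. Each $F^\theta(\omega)$ is the error of a sample cross-covariance of $\bar r$-dimensional Gaussian vectors with bounded covariance. Now (F3), (F4) and Minkowski's inequality give (12).

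*Step 3: thresholding.* Let $D\succeq0$, let $E$ be symmetric, and let $\widehat D=(D+E-\lambda I)_+$ with $\lambda>0$. We claim that, for $q\ge2$,
$$\|\widehat D-D\|_q\le4\,\|\min(D,\lambda)\|_q+4\,\|(|E|-\lambda I)_+\|_q, \tag{13}$$
where the minimum is applied to the eigenvalues. Put $\eta_j=(s_j(E)-\lambda)_+$. Weyl's inequalities give $s_{2j-1}(\widehat D)\le s_j(D)+\eta_j$, and then
$$s_{3j-2}(\widehat D-D)\le2s_j(D)+\eta_j.$$
Next, the eigenvalues of $\widehat D-(D+E)$ are $-\min(x,\lambda)$, where $x$ runs over the eigenvalues of $D+E$. Since $D+E\succeq E$, the $j$th singular value of this matrix is at most $\lambda+\eta_j$. The same is true of $E$, so
$$s_{2j-1}(\widehat D-D)\le2\lambda+2\eta_j.$$
Together these give $s_{3j-2}(\widehat D-D)\le2\min(s_j(D),\lambda)+2\eta_j$. This proves (13), because $2\cdot3^{1/q}\le4$.

*Step 4: summing over the scales.* In both cases of the lemma, $2<q\le5/2$. Apply (13) with $D=\Gamma_\tau$, $\lambda=\lambda_\tau$ and
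$$E=E_\tau=(\mathcal U_\tau^2-\mathcal U_{2\tau}^2)(\Gamma^N-\Gamma).$$
The values of $r$ form a geometric sequence of ratio two in $(1,T]$. By (12), we can choose $c_1$ so that $[E_\tau]_a\le\lambda_\tau/2$ for $a=r+3$. Since $(x-\lambda)_+^q\le\lambda^{q-a}x^a$ for $x\ge0$,
$$\big[(|E_\tau|-\lambda_\tau I)_+\big]_q\le\lambda_\tau2^{-r/3}.$$
These terms sum to $O(N^{-1/2})$. By (12), the first term of (8) also has error $O(N^{-1/2})$. Let $\mu_r=\min\{1,\sqrt{r/N}\}$. The eigenvalues of $\min(\Gamma_\tau,\lambda_\tau)$ are $O(\mu_r)$, so (11) yields
$$[\widehat\Gamma-\Gamma]_q\lesssim N^{-1/2}+\sum_r\min\Big\{\mu_r,\ \big(\mu_r^{q-1}/r\big)^{1/q},\ \mu_r(n_{\rm w}/r)^{1/q}\Big\}.$$

Let $b=10$, so that $q=5/2$. For $r\le N^{1/3}$, the first entries of the minimum sum to $O(\sqrt{\min\{N^{1/3},T\}/N})$. Values $r>N^{1/3}$ occur only if $T>N^{1/3}$. For these, the second entry is at most $N^{-3/10}r^{-1/10}$, and the sum is $O(N^{-1/3})$. This proves the first bound.

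Let $b=10+\log N$, so that $N^{1/b}\le e$. The third entry is at most $\sqrt{n_{\rm w}}\,\mu_r\,r^{-1/2+1/b}$. This is $O(\sqrt{n_{\rm w}/N})$ for each of the $O(\log(2N))$ values $r\le N$. The values $r>N$ give a geometric series with sum $O(\sqrt{n_{\rm w}/N})$. This proves the second bound. ∎

### D. Proof of Lemma 2.5

We expand the loop in a Neumann series and give each term its own exponential weight. For $1\le k\le T$, let $\rho=e^{-k/T}$, and let $X^{(k)}$ have blocks $\rho^{s-t}X_{st}$. The map $X\mapsto X^{(k)}$ is conjugation by diagonal matrices of condition number at most $e^k$. It preserves products, and $\|X\|_a\le e^k\|X^{(k)}\|_a$.

For strictly causal $K$, the matrix with blocks $z^{s-t}K_{st}$ is a polynomial in $z$ and has norm $\|K\|$ on $|z|=1$. The maximum principle gives $\|K^{(k)}\|\le\|K\|$.

We claim that
$$[\Delta^{(k)}]_b\lesssim(b/k)^2/\sqrt N\qquad\text{for all } b\ge2k. \tag{14}$$
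It suffices to treat one input channel and one output channel. Then $\Delta^{(k)}=\sum_j\rho^j\delta_jS^j$, where $\delta_j$ is the centered version of
$$\frac1{N(T-j)}\sum_{i=1}^N\mathbf y^{(i)\top}S^j\mathbf u^{(i)}.$$
Split the lags into the sets $I_l=\{j:2^{-l-1}T<T-j\le2^{-l}T\}$, $l\ge0$. The part of $\Delta^{(k)}$ with lags in $I_l$ is supported in a lower left corner of size at most $2^{-l}T$. There it is Toeplitz, with a symbol of the same modulus as
$$f_l(\omega)=\sum_{j\in I_l}\rho^j\delta_je^{\mathrm ij\omega}.$$

For fixed $\omega$, $f_l(\omega)$ is a centered average of $N$ independent copies of $\mathbf y^\top Z\mathbf u$, where $Z=\sum_{j\in I_l}\rho^je^{\mathrm ij\omega}S^j/(T-j)$. Both $\|Z\|$ and $\|Z\|_F^2$ are at most $\sum_{j\in I_l}\rho^j/(T-j)$. This sum is at most $4/k$ for $l=0$, and at most $2e^{-k/2}$ for $l\ge1$. By (F3) and (F4),
$$[\Delta^{(k)}]_b\lesssim\frac1{\sqrt N}\Big(\frac bk+be^{-k/4}\sum_{l\ge1}2^{-l/b}\Big)\lesssim\frac{b/k+b^2e^{-k/4}}{\sqrt N}.$$
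Since $k^2e^{-k/4}$ is bounded, (14) follows.

The matrix $K\Delta$ is strictly causal, so
$$\Delta(I+K\Delta)^{-1}=\sum_{k=1}^T(-1)^{k-1}\Delta(K\Delta)^{k-1}.$$
Let $\beta=c_0\sqrt N/a^2$, and apply the $k$th weight to the $k$th term. Hölder's inequality and (14) with $b=ka$ give
$$\big[\Delta(K\Delta)^{k-1}\big]_a\le e^k\beta^{k-1}[\Delta^{(k)}]_{ka}^k\le\beta^{k-1}\big(c'a^2/\sqrt N\big)^k,$$
where $c'$ depends only on $\gamma,m,p$. With $c_0=1/(2c')$, the sum over $k$ is at most $2c'a^2/\sqrt N$. ∎

### E. Proof of Theorem 2.3

If $N<c_2$, Lemma 2.1 shows that the zero policy has ${\rm Gap}\lesssim1+|y_{\rm ref}|^2$, which suffices. Assume $N\ge c_2$, and let $\epsilon$ denote the minimum in the statement. Note that $1/N\lesssim\epsilon$.

*Step 1: the certainty-equivalent gain.* Lemma 2.5 with $K=0$ gives $[\Delta]_a\lesssim a^2/\sqrt N$. For $(b,q)$ as in Lemma 2.4, (F2) gives
$$\|\widetilde{\mathcal G}-\mathcal G\|_a\le2\|\Delta\|_a,\qquad \|\widetilde\Sigma-\Sigma\|_q\lesssim\|\widehat\Gamma-\Gamma\|_q+\|\Delta\|_4.$$
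Let $\widetilde W$ and $\widetilde{\mathcal B}$ correspond to $\widetilde{\mathcal G}$, and put $D=\widetilde K-K^*$. Since $D$ is strictly causal, (6) for the two pairs gives
$$\gamma^{-4}\|D\|_F^2\le\langle D,\widetilde WD\widetilde\Sigma\rangle=\big\langle D,\ (WK^*+\mathcal B)\Sigma-(\widetilde WK^*+\widetilde{\mathcal B})\widetilde\Sigma\big\rangle.$$
The second argument equals
$$(WK^*+\mathcal B)(\Sigma-\widetilde\Sigma)+\big((W-\widetilde W)K^*+\mathcal B-\widetilde{\mathcal B}\big)\widetilde\Sigma.$$
Hölder's inequality and $\|K^*\|_a\lesssim a$ give $\|D\|_2\lesssim b\|\widetilde\Sigma-\Sigma\|_q+\|\Delta\|_4$. The two cases of Lemma 2.4 then yield $[D]_2^2\lesssim\epsilon$.

*Step 2: the cutoff.* Since $x\le1+x^4$, (9) gives $\widetilde K^\top\widetilde K\preceq\sqrt N\,\Upsilon^\top\Upsilon$. Also $\|\Upsilon^{-1}\|\le1$. With Lemma 2.1, we obtain
$$\|\widehat K\|\le N^{1/4},\qquad \|\widehat K\|_a\lesssim a,\qquad \|\widehat K\|\lesssim\ell. \tag{15}$$
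As $\Upsilon^{-1}$ is a triangular contraction,
$$\|I-\Upsilon^{-1}\|_F^2\le2\sum_j(1-\Upsilon_{jj}^{-1})\le\log\det(\Upsilon^\top\Upsilon)\le N^{-2}\,{\rm tr}\big((\widetilde K^\top\widetilde K)^4\big).$$
Thus $\|I-\Upsilon^{-1}\|_4^4\le4\|I-\Upsilon^{-1}\|_2^2\lesssim N^{-2}$, and
$$\|\widehat K-\widetilde K\|_2\le\|\widetilde K\|_4\|I-\Upsilon^{-1}\|_4\lesssim N^{-1/2}.$$
Hence $[\widehat K-K^*]_2^2\lesssim\epsilon$.

*Step 3: the closed loop.* On the true system, $\mathbf y-\widehat{\mathcal G}\mathbf u=\mathbf v-\Delta\mathbf u$. With $\Psi=\Delta(I+\widehat K\Delta)^{-1}$, the policy (10) therefore produces
$$\mathbf u=(I-\widehat K\Psi)(\widehat{\mathbf u}+\widehat K\mathbf v).$$
The noise $\mathbf v$ is independent of the data, so (7) and Hölder's inequality give
$${\rm Gap}\lesssim\|\widehat K-K^*\|_2^2+\|\widehat K\|_8^4\|\Psi\|_4^2+\frac1T\big|\widehat{\mathbf u}-\bar{\mathbf u}^*-\widehat K\Psi\widehat{\mathbf u}\big|^2. \tag{16}$$
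For large $c_2$, the first bound in (15) allows Lemma 2.5 with $a=4$, so $[\Psi]_4^2\lesssim1/N$. The first two terms of (16) thus have expectation $O(\epsilon)$.

If $N<c_2\ell^6$, the last term is $|\bar{\mathbf u}^*|^2/T\lesssim|y_{\rm ref}|^2\lesssim|y_{\rm ref}|^2\ell^6/N$. Otherwise, the third bound in (15) allows Lemma 2.5 with $a=\ell$, which gives $\mathbb E\|\Psi\|^2+\mathbb E\|\Delta\|^2\lesssim\ell^4/N$. By (5) and (F2),
$$|\widehat{\mathbf u}|\lesssim\sqrt T\,|y_{\rm ref}|,\qquad |\widehat{\mathbf u}-\bar{\mathbf u}^*|\lesssim\sqrt T\,|y_{\rm ref}|\,\|\Delta\|.$$
Since $\|\widehat K\|\lesssim\ell$, the last term of (16) again has expectation $O(|y_{\rm ref}|^2\ell^6/N)$. ∎

### F. Proof of Theorem 2.6

It suffices to treat $m=p=1$ and to allow randomized designs. Further inputs can be given no effect, and further outputs can be independent white noise. Set
$$r=\min\{\lfloor N^{1/3}\rfloor,\lfloor T/2\rfloor\},\qquad \tau=\lfloor T/(2r)\rfloor,\qquad h=r\tau,\qquad \varepsilon=\varepsilon_0/\sqrt N,$$
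with $\varepsilon_0=10^{-4}$. Then $T/4\le h\le T/2$ and $r\ge\frac13\min\{N^{1/3},T\}$.

*Step 1: a family of systems.* Let $Z$ be the cyclic down-shift on $\mathbb R^\tau$. For $\omega=0,\dots,\lfloor\tau/2\rfloor$, let $\Pi_\omega$ be the orthogonal projection onto the span of the sine and cosine of frequency $2\pi\omega/\tau$. These projections are circulant and mutually orthogonal, have rank one or two, and sum to $I$. Define a window and two $T\times T$ matrices by
$$\Phi={\rm diag}\Big(\sin\frac{\pi(j-1/2)}\tau\Big)_{j=1}^\tau,\qquad \bar\Phi={\rm diag}(I_{2r}\otimes\Phi,0),\qquad \bar Z={\rm diag}(I_{2r}\otimes Z,0).$$
Consecutive entries of $\Phi$ differ by at most $\pi/\tau$, and its end entries are at most $\pi/(2\tau)$. Hence
$$\|S\bar\Phi-\bar\Phi\bar Z\|\le5/\tau,\qquad \|\bar Z\bar\Phi-\bar\Phi S\|\le5/\tau.$$

The parameter is $\theta=(\theta_\omega)$, with $\theta_\omega\in\mathbb R^{r\times r}$ and $\|\theta_\omega\|\le5\sqrt r$. Let $\Xi$ be the $T\times T$ matrix that equals $\sum_\omega\theta_\omega\otimes\Pi_\omega$ in rows $h+1,\dots,2h$ and columns $1,\dots,h$, and is zero elsewhere. It commutes with $\bar Z$, and $\|\Xi\|\le5\sqrt r$. The matrix $\Theta=\varepsilon\bar\Phi\Xi\bar\Phi$ therefore satisfies
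$$\Theta^2=0,\qquad \|\Theta\|\le5\varepsilon_0,\qquad \|S\Theta-\Theta S\|\le\frac{50\varepsilon\sqrt r}\tau\le\frac{200\varepsilon_0}T.$$
The last inequality uses $r^3\le N$.

Let $\Sigma_0={\rm diag}(1+t/T)_{t=1}^T$, so that $\Sigma_0-\mathcal S(\Sigma_0)\succeq I/T$. Put $\Sigma_\theta=(I+\Theta)\Sigma_0(I+\Theta)^\top$. With $E=S\Theta-\Theta S$, we have $S(I+\Theta)=(I+\Theta)S+E$, and so
$$\Sigma_\theta-\mathcal S(\Sigma_\theta)\succeq\Big(\frac{(1-5\varepsilon_0)^2}T-4(1+5\varepsilon_0)\|E\|-2\|E\|^2\Big)I\succeq0.$$
By Lemma 2.2, some system has $\mathcal G=I$ and noise covariance $\Sigma_\theta$. It belongs to $\mathcal C_2\subseteq\mathcal C_\gamma$.

*Step 2: reduction to estimation.* For this system, $\mathbf v=\Theta\mathbf v+\mathbf e$ with $\mathbf e\sim\mathcal N(0,\Sigma_0)$. By (6), $K^*=-\Theta/2$. With $\mathbf s=\mathbf y_{\rm ref}-2\mathbf u$, identity (7) becomes
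$$T\,{\rm Gap}=\tfrac12\,\mathbb E|\mathbf s-\Theta\mathbf v|^2. \tag{17}$$
Let $\mathbf v^{(0)}=\mathbf v$, and let $\mathbf v^{(1)},\dots,\mathbf v^{(N)}$ be the noise vectors of the experiments. For any design, $\mathbf s$ is a function of these vectors and of independent randomness, and this function does not depend on $\theta$.

Regard $\theta$ as a vector and write $\Theta\mathbf v^{(i)}=X_i\theta$. The matrix $X_i$ depends only on the first $h$ coordinates of $\mathbf v^{(i)}$, whose law does not involve $\theta$. Put $\sigma=\mathbb E\|X_0\|_F^2$. We claim that
$$\mathbb E\,X_i^\top X_i\preceq4\varepsilon^2I,\qquad \sigma\ge\tfrac14\varepsilon^2r^2\tau,\qquad \mathbb E\|X_0X_0^\top\|_F^2\le48\,\varepsilon^4r^3\tau. \tag{18}$$

The first bound holds because $\mathbb E|X_i\theta|^2\le2\|\Theta\|_F^2\le4\varepsilon^2|\theta|^2$.

For the second, $\sigma\ge\varepsilon^2r^2\sum_\omega\|\Phi\Pi_\omega\Phi\|_F^2$. The matrix $\Pi_\omega$ has constant diagonal and ${\rm tr}\,\Phi^2\ge\tau/2$, so ${\rm tr}(\Phi\Pi_\omega\Phi)\ge\frac12{\rm rank}\,\Pi_\omega$. Thus $\|\Phi\Pi_\omega\Phi\|_F^2\ge\frac14{\rm rank}\,\Pi_\omega$, and these ranks sum to $\tau$.

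For the third, let $\mathbf v_1,\dots,\mathbf v_r$ be the first $r$ segments of length $\tau$ of $\mathbf v$, and put $z_{\omega\beta}=\Pi_\omega\Phi\mathbf v_\beta$. The nonzero part of $X_0X_0^\top$ consists of $r$ diagonal blocks, each equal to
$$\varepsilon^2\,\Phi\Big(\sum_{\omega,\beta}z_{\omega\beta}z_{\omega\beta}^\top\Big)\Phi.$$
Vectors with different $\omega$ are orthogonal, so the inner sum has squared Frobenius norm at most $\sum_\omega(\sum_\beta|z_{\omega\beta}|^2)^2$. Finally, $\mathbb E|z_{\omega\beta}|^4\le3(\mathbb E|z_{\omega\beta}|^2)^2\le48$.

*Step 3: the prior.* Draw the $\theta_\omega$ independently, with density proportional to
$$\chi(\|\theta_\omega\|)^2\,e^{-\|\theta_\omega\|_F^2/2},\qquad \chi(x)=\min\{1,(5\sqrt r-x)_+\}.$$
The joint density $\varrho$ is Lipschitz and is supported on the parameter set of Step 1. A standard Gaussian $r\times r$ matrix has expected norm at most $2\sqrt r$ [23, Thm. 7.3.1], so $\chi=1$ with Gaussian probability at least $1/2$.

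Since $\chi(\|\cdot\|)$ is $1$-Lipschitz, the score of each factor has mean square norm at most $4r^2+16\le20r^2$. Each factor is invariant under signed permutations of rows and of columns, so its information matrix is a multiple of the identity. The scores have mean zero, and therefore
$$\mathbb E\,\nabla\log\varrho\,(\nabla\log\varrho)^\top\preceq20I.$$

*Step 4: the van Trees argument.* The gradient in $\theta$ of the joint log-density of $(\theta,\mathbf v^{(0)},\dots,\mathbf v^{(N)})$ is
$$\psi=\nabla\log\varrho(\theta)+\sum_{i=0}^NX_i^\top\Sigma_0^{-1}\mathbf e^{(i)}.$$
Only rows $h+1,\dots,2h$ of $X_i$ are nonzero. So, given $X_0,\dots,X_N$, the terms of $\psi$ are independent and centered, and their total covariance is at most $20I+\sum_iX_i^\top X_i$. By (18),
$$\mathbb E|X_0\psi|^2\le(20+4N\varepsilon^2+192\,r\varepsilon^2)\,\sigma\le21\sigma.$$

We may assume that $\mathbb E|\mathbf s|^2<\infty$. Integrating by parts in $\theta$, with the observations and the randomization fixed, gives
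$$\mathbb E\langle\mathbf s-X_0\theta,\ X_0\psi\rangle=\mathbb E\,{\rm tr}(X_0^\top X_0)=\sigma.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\mathbf s-X_0\theta|^2\ge\sigma/21$. By (17) and (18), the expected gap under the prior is at least
$$\frac{\varepsilon^2rh}{168\,T}\ge\frac{\varepsilon_0^2}{672}\cdot\frac rN\ge\frac{\varepsilon_0^2}{2016}\min\{N^{-2/3},T/N\}.$$
The supremum over $\mathcal C_\gamma$ is at least this average. ∎

### G. Proof of Proposition 3.1

(i) Take $\mathcal G=I$ and $\mathbf v=\Theta\mathbf v+\mathbf e$, with $\mathbf e\sim\mathcal N(0,\Sigma_0)$ as in Appendix F, but now let $\Theta$ be any strictly lower triangular matrix. Since $\Sigma_0\succ\mathcal S(\Sigma_0)$, Lemma 2.2 gives a system in $\mathcal C_\gamma$ for every $\Theta$ near zero. By (6), $K^*=-\Theta/2$.

At $\Theta=0$, the Fisher information of the dataset for $\Theta_{st}$, $s>t$, is $N(\Sigma_0)_{tt}/(\Sigma_0)_{ss}\le N$. By the Cramér–Rao inequality, each of the $T(T-1)/2$ entries of the closed-loop map $K$ below the diagonal has variance at least $1/(4N)$. By (7), $T\,{\rm Gap}\ge2\|K-K^*\|_F^2$, which proves the claim.

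(ii) Let $h=\lceil T/2\rceil$, $H=I+S^h/2$ and $\Sigma=HH^\top$. Then $\Sigma-\mathcal S(\Sigma)=He_1e_1^\top H^\top$ and $\frac14I\preceq\Sigma\preceq\frac94I$. Lemma 2.2 gives a system in $\mathcal C_\gamma$ with $\mathcal G=I$ and $n_{\rm w}=1$. By (6), $K^*=-S^h/4$.

Under a policy of order $L$, the inputs $u_h,\dots,u_{T-1}$ are linear functions of $\xi_h$ and $v_{h+1},\dots,v_{T-1}$. So the submatrix of the closed-loop map $K$ in rows $h+1,\dots,T$ and columns $1,\dots,h$ has rank at most $L$. The same submatrix of $K^*$ has $\lfloor T/2\rfloor$ singular values equal to $1/4$. By (7) and the Eckart–Young theorem,
$$T\,{\rm Gap}\ge\tfrac12\|K-K^*\|_F^2\ge\frac{\lfloor T/2\rfloor-L}{32}.$$
∎
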